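\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}

\title{End-to-End Training of Unrolled Message Passing:\\ Global Convergence to Bayes AMP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unrolled networks, whose layers are iterations of \textit{approximate message passing} (AMP) with trainable denoisers, are studied under end-to-end training, where only the error of the last layer is minimized.
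The existing learning guarantee for these networks trains one layer at a time.
In the high-dimensional limit, with denoisers that are linear in a universal feature map, we prove that end-to-end gradient flow converges to Bayes AMP at every depth.
This holds from every initialization for compressed sensing, and from every initialization with non-zero overlaps for rank-one matrix estimation.
The coordinates of the signal may be dependent.
No overparametrization is needed: with any finite number of Fourier features, training reaches the best network of the class, and the guarantee transfers to gradient descent on the empirical loss in large dimension.
Finally, we show that some condition on the features is necessary, by exhibiting a spurious local minimum with three features.
\end{abstract}

\noindent\textbf{Keywords:} algorithm unrolling, approximate message passing, gradient flow, global convergence

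\section{Introduction}

Algorithm unrolling goes back to \citet{GL10}: the iterations of a solver are read as the layers of a network, whose free parameters are fitted by backpropagation.
It has become a standard tool in imaging and signal processing, see the survey of \citet{MLE21}.
When the solver is approximate message passing \citep{DMM09}, as in \citet{BSR17} and \citet{MMB17}, there is a precise benchmark.
A statistician who knows the prior would use posterior means as denoisers.
The resulting algorithm, \textit{Bayes AMP}, is optimal for product priors within a broad class of first-order methods \citep{CMW20}.
One would like to know whether training finds this algorithm from examples alone.

\citet{KSCE24} gave the first positive answer, for compressed sensing with a product prior and wide denoisers.
Their theorem concerns \textit{layerwise} training, where each layer is fitted to its own loss and then frozen.
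Deep networks are more commonly trained \textit{end to end}: all layers move together, and only the output is compared with the signal.
The evidence on this method is mixed.
\citet{KSCE24} report that it gets trapped at suboptimal denoisers, whereas \citet{MMB17} measure the same accuracy for both methods in an imaging experiment.
To our knowledge, whether end-to-end training converges to Bayes AMP has remained open, already for two layers.
For non-product priors and for rank-one matrix estimation, \citet{KSCE24} give experiments only, even with layerwise training.

\paragraph{Contributions.}
We consider denoisers that are linear in a feature map, with separate parameters in each layer.
The network itself is nonlinear in its input and in its parameters.
Except in item (iii), we study the gradient flow of the high-dimensional limit of the loss.
\begin{enumerate}[label=(\roman*)]
\item With universal features, end-to-end training converges to Bayes AMP at every depth (Theorem~\ref{thm:universal}). The result covers compressed sensing and rank-one matrix estimation, with bounded stationary ergodic signals. For compressed sensing, the initialization is arbitrary and we obtain a rate (Proposition~\ref{prop:rate}).
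\item With any finite set of Fourier features, training converges to the global optimum of the class (Theorem~\ref{thm:fourier}). For general finite feature sets this is false (Proposition~\ref{prop:spurious}).
\item With Fourier features, gradient descent on the empirical loss reaches any accuracy in a number of steps that does not depend on the dimension (Theorem~\ref{thm:finite}).
\item For compressed sensing, (i) remains true when a fully trained deep network is added to each denoiser (Corollary~\ref{cor:neural}).
\end{enumerate}

\paragraph{Comparison with previous results and approaches.}
\citet{MMB17} show that greedy tuning of the denoisers is globally optimal, provided that the best denoising error is monotone in the noise level.
This identifies the minimizer, but does not say whether gradient methods find it.
\citet{KSCE24} analyze the training of one layer, whose input distribution is fixed because the earlier layers are frozen.
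\citet{Shah24} treat unrolled ISTA and ADMM near a random initialization in an overparametrized regime, and guarantees beyond that regime are listed as open by \citet{Survey25}.
In our setting the parameters may travel arbitrarily far, and the input distributions of the layers change with them.

The main difficulty is that backpropagation may ask a layer to get worse.
A poor denoiser can benefit from a noisier input, and the layers before it then perform gradient \textit{ascent} on their own error.
We handle this as follows:
\begin{enumerate}[label=\roman*)]
\item The first $n-1$ layers move along a single gradient curve of the network of depth $n-1$, forwards or backwards.
\item They cannot move backwards far enough to erase the signal (Theorem~\ref{thm:escape}).
\item A nearly optimal denoiser is strictly harmed by additional noise (Lemma~\ref{lem:monotone}). The last layer becomes nearly optimal and stays so.
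\item From then on, the first $n-1$ layers follow the end-to-end flow of depth $n-1$ up to a change of time, and we conclude by induction.
\end{enumerate}
Induction from the last stage over unshared parameters is used for finite-horizon policy gradient by \citet{BR24} and \citet{GV23}, in order to identify critical points.
\citet{GV23} also test the gradient against the parameter vector to exclude an escape to infinity, and step ii) begins with a test of this kind.
We apply the induction to whole trajectories, since in infinite width the parameters need not converge.

\section{Unrolled message passing}

In this section, we define the two estimation problems and their networks, and recall the high-dimensional limit of the loss.

\subsection{Definitions}

\paragraph{Signal and denoisers.}
The signal $\bx\in\RR^d$ consists of $d$ consecutive terms of a bounded stationary ergodic sequence.
Fix an odd integer $k$.
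Let $U\in\RR^k$ be a window of $k$ consecutive terms of the sequence and $X=U_0$ its central term.
We write $\mu=\EE X$ and assume that $\nu:=\mathrm{Var}(X)>0$.
A \textit{denoiser} is a map $f:\RR^k\to\RR$.
It acts on vectors by $f(\br)_i=f(\br_{[i]})$, where $\br_{[i]}$ is the window centered at $i$, with indices modulo $d$.
We denote by $\partial_0f$ its derivative in the central coordinate.
The classical setting is that of an i.i.d.\ sequence with $k=1$.
For a vector $\bu$, let $\langle\bu\rangle$ be the mean of its entries and $|\bu|_d=\|\bu\|_2/\sqrt d$.

\paragraph{Compressed sensing (CS).}
We observe $A\in\RR^{d'\times d}$, with i.i.d.\ $N(0,1/d')$ entries, and $\by=A\bx+\sigma\xi$, where $\xi$ is standard Gaussian, $\sigma>0$ and $d'/d\to\delta\in(0,\infty)$.
The variables $A,\bx,\xi$ are independent.
Starting from $\hx^0=0$ and $\bz^1=\by$, layer $\ell=1,\ldots,n$ computes
\begin{align*}
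\br^\ell=\hx^{\ell-1}+A^T\bz^\ell,\qquad
\hx^\ell=f_\ell(\br^\ell),\qquad
\bz^{\ell+1}=\by-A\hx^\ell+\delta^{-1}\langle\partial_0f_\ell(\br^\ell)\rangle\bz^\ell.
\end{align*}
The loss is $\widehat J_n=|\hx^n-\bx|_d^2$.

\paragraph{Rank-one matrix estimation (R1).}
Here $\mu=0$ and $\nu=1$.
We observe $M=\frac\lambda d\bx\bx^T+W$, where $\lambda>0$ and $W$ is an independent GOE matrix with off-diagonal variance $1/d$.
Since the prior is centered and the depth is fixed, AMP needs an informative start.
We take $\hx^0=\rho_0\bx+(1-\rho_0^2)^{1/2}\xi$, with $\xi$ an independent standard Gaussian vector and any $\rho_0\in(0,1)$.
With $b_0=0$, layer $\ell$ computes
\begin{align*}
\bu^\ell=M\hx^{\ell-1}-b_{\ell-1}\hx^{\ell-2},\qquad
\br^\ell=\bu^\ell/a_\ell,\qquad
\hx^\ell=f_\ell(\br^\ell),\qquad
b_\ell=\langle\partial_0f_\ell(\br^\ell)\rangle/a_\ell,
\end{align*}
where $a_\ell=\big||\bu^\ell|_d^2-|\hx^{\ell-1}|_d^2\big|^{1/2}$ estimates the strength of the signal.
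\citet{KSCE24} give $a_\ell$ to the denoiser as an input, while we use it to rescale.
The loss $\widehat J_n$ is the squared sine of the angle between $\hx^n$ and $\bx$.

\subsection{Objective and optimal network}

Let $Y_v=U+\sqrt vZ$, with $Z\sim N(0,I_k)$ independent of $U$, and set
\begin{align*}
R(f,v)=\EE(f(Y_v)-X)^2,\qquad \|f\|_v^2=\EE f(Y_v)^2,\qquad \mmse(v)=\inf_fR(f,v).
\end{align*}
The \textit{state evolution} of the network is the recursion
\begin{align}\label{eq:se}
v_\ell=\Gamma(J_{\ell-1}),\qquad J_\ell=L(f_\ell,v_\ell),\qquad \ell=1,\ldots,n,
\end{align}
where
\begin{align*}
\text{(CS)}\quad&J_0=\EE X^2,&&\Gamma(J)=\sigma^2+J/\delta,&&L(f,v)=R(f,v),\\
\text{(R1)}\quad&J_0=1-\rho_0^2,&&\Gamma(J)=\frac1{\lambda^2(1-J)},&&L(f,v)=\min_{c\in\RR}R(cf,v).
\end{align*}
In both cases $v_\ell\geq\underline v:=\Gamma(0)>0$, and $\Gamma'$ is bounded below by a positive constant.

In (R1) we have $J_\ell=1-\rho_\ell^2$, where $\rho_\ell=\EE[Xf_\ell(Y_{v_\ell})]/\|f_\ell\|_{v_\ell}$ is the \textit{overlap}.
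If $\rho_{\ell-1}<0$, layer $\ell$ receives a noisy copy of $-\bx$, and $f_\ell$ is to be read as $y\mapsto f_\ell(-y)$ in these formulas.
A network is \textit{admissible} in (R1) if all its overlaps are defined and non-zero.
In (CS) every network is admissible.

State evolution was proved by \citet{BM11}, and extended to non-separable denoisers by \citet{MRB17} and \citet{BMN20}.
We use it in the following form, see Appendix~\ref{app:finite}.

\begin{prop}[State evolution]\label{prop:se}
Consider an admissible network in which all $f_\ell$ and $\partial_0f_\ell$ are Lipschitz.
Let $\phi:\RR^{k+1}\to\RR$ satisfy $|\phi(a)-\phi(b)|\leq C(1+|a|+|b|)|a-b|$.
As $d\to\infty$,
\begin{align*}
\frac1d\sum_{i=1}^d\phi(\br^\ell_{[i]},x_i)\longrightarrow\EE\phi(\pm Y_{v_\ell},X)\quad\text{in probability},
\end{align*}
where the sign is $+$ in (CS) and that of $\rho_{\ell-1}$ in (R1).
In particular, $\widehat J_n\to J_n$ in probability.
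\end{prop}

Our objective is $J_n$.
Let $J_0^B=J_0$ and $J_\ell^B=\mmse(\Gamma(J^B_{\ell-1}))$.
As $\mmse$ and $\Gamma$ are non-decreasing, every network has $J_n\geq J_n^B$.
Equality holds when every denoiser is the posterior mean of $X$ given $Y_{v_\ell}$.
This network is Bayes AMP (with window $k$).

\section{End-to-end training}

\subsection{Denoiser parametrization}

Let $H$ be a separable Hilbert space and $\psi:\RR^k\to H$ a measurable feature map.
Layer $\ell$ has its own parameter $\theta_\ell\in H$ and uses the denoiser $f_{\theta_\ell}(y)=\theta_\ell\cdot\psi(y)$.
Let $\cF=\{f_\theta:\theta\in H\}$.
We assume throughout that
\begin{align}\label{eq:standing}
\|\psi(y)\|\leq C(1+|y|),\qquad\text{and $\cF$ contains the maps $y\mapsto1$ and $y\mapsto y_0$.}
\end{align}
The second condition says that the denoiser has a bias and a skip connection.
Parameters for which $f_\theta=0$ a.e.\ are orthogonal to all gradients, so we may suppose that $\theta=0$ is the only one.
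In (R1), admissibility excludes one hyperplane for $\theta_\ell$ given the earlier layers.
It therefore holds almost surely for a non-degenerate Gaussian initialization.

We write $R(\theta,v)$ for $R(f_\theta,v)$, and similarly for $L$.
The greedy values in the class are defined by $J_0^*=J_0$ and
\begin{align*}
m(v)=\inf_{\theta\in H}R(\theta,v),\qquad v_\ell^*=\Gamma(J^*_{\ell-1}),\qquad J_\ell^*=m(v_\ell^*).
\end{align*}
Let $\eta_v$ be the minimizer of $R(\cdot,v)$ in the closure of $\cF$ for $\|\cdot\|_v$.

\subsection{Definition of the training dynamics}

End-to-end training is the gradient flow
\begin{align}\label{eq:flow}
\dot\theta(t)=-\nabla J_n(\theta(t)),\qquad\theta=(\theta_1,\ldots,\theta_n),
\end{align}
started from any admissible point.
By the chain rule, for every $\ell$,
\begin{align}\label{eq:chain}
\frac{\dd}{\dd t}(\theta_1,\ldots,\theta_\ell)=-\gamma_\ell\nabla J_\ell,\qquad
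\gamma_n=1,\qquad\gamma_{\ell-1}=\gamma_\ell\,\partial_vL(\theta_\ell,v_\ell)\,\Gamma'(J_{\ell-1}).
\end{align}
The factors $\gamma_\ell$ can be negative.
Our first result shows that this never cuts the last layer off from the signal.
It needs no assumption other than \eqref{eq:standing}.

\begin{thm}\label{thm:escape}
The flow \eqref{eq:flow} exists and is admissible for all $t\geq0$.
Moreover, $J_n(\theta(t))<\nu$ for all large $t$, and $\sup_{t\geq0}v_n(t)<\infty$.
\end{thm}

\subsection{Global convergence: the universal case}

\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*]
\item\label{A1} \textbf{Universality.} The space $\cF$ is dense in $L^2(N(0,vI_k))$ for every $v>0$.
\end{enumerate}
The density of $Y_v$ is at most a multiple of that of $N(0,2vI_k)$.
Under \ref{A1}, $\eta_v$ is therefore the posterior mean, $m=\mmse$ and $J_\ell^*=J_\ell^B$.
The posterior mean need not belong to $\cF$.

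\begin{thm}\label{thm:universal}
Assume \ref{A1}.
In both (CS) and (R1), for every depth $n$ and every admissible initialization,
\begin{align*}
\lim_{t\to\infty}J_\ell(\theta(t))=J_\ell^B,\qquad\ell=1,\ldots,n.
\end{align*}
Furthermore $\|f_{\theta_\ell(t)}-\eta_{v_\ell^*}\|_{v_\ell^*}\to0$ for every $\ell$, where in (R1) the denoiser is first multiplied by its optimal scalar $c$.
\end{thm}

Thus every hidden layer learns the corresponding iteration of Bayes AMP, although the loss only sees the output.
For compressed sensing, the usual bound for a convex problem holds up to a constant factor.

\begin{prop}\label{prop:rate}
Consider (CS) under \ref{A1}.
There is a constant $C$, depending on the model, the features, the depth and the initialization, with the following property.
Let $\epsilon\in[0,1]$ and $B\geq1$, and suppose that for every $\ell$ there is $g_\ell\in H$ with $\|g_\ell\|\leq B$ and $\|f_{g_\ell}-\eta_{v_\ell^*}\|^2_{2v_1}\leq\epsilon$.
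Then
\begin{align*}
J_n(\theta(t))-J_n^B\leq C(\epsilon+B^2/t)\qquad\text{for all }t>0.
\end{align*}
In particular, take $k=1$ and the infinitely wide ReLU layer $\psi(y)=\big(1,y,(\frac{(y-u)_+}{1+u^2})_{u\in\RR}\big)$, with $H=\RR^2\times L^2(\RR)$.
Then the error is $O((\log t)^{5/2}/t)$.
\end{prop}

\paragraph{Intuition of the proof: the case of two layers.}
In (CS) with $n=2$, the flow reads
\begin{align*}
\dot\theta_2=-\nabla_\theta R(\theta_2,v_2),\qquad\dot\theta_1=-\delta^{-1}\partial_vR(\theta_2,v_2)\,\nabla_\theta R(\theta_1,v_1).
\end{align*}
For a smooth denoiser $f$, the heat equation gives
\begin{align}\label{eq:heat}
\partial_vR(f,v)=\EE|\nabla f(Y_v)|^2+\EE[(f(Y_v)-X)\Delta f(Y_v)].
\end{align}
The last term has no sign in general.
It vanishes when $f=\eta_v$, because the residual is then orthogonal to $\Delta f$.
Once the second layer has learned its task, the first one is therefore pushed in the right direction.

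The margin $\EE|\nabla\eta_v|^2$ tends to $0$ as $v\to\infty$.
The first layer could thus conceivably degrade its output faster than the second layer adapts, and the loss would then stay above $\nu$ for ever.
We show that on such a trajectory the bias and the skip connection force $\int_0^\infty\dd t/v_2<\infty$.
The same estimates bound the total backward motion of the first layer.
Then $v_2$ is bounded, which is incompatible with the convergence of this integral.

\subsection{Global convergence: beyond universality}

The cancellation in \eqref{eq:heat} only requires $\Delta f$ to lie in the class.
This is the case for Fourier features of any width.
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*,start=2]
\item\label{A2} \textbf{Fourier features.} For some $P\geq0$ and $\omega_1,\ldots,\omega_P\in\RR^k$, the space $\cF$ is spanned by $1$, $y_0$, and the maps $\cos(\omega_j\cdot y)$ and $\sin(\omega_j\cdot y)$ for $j\leq P$.
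\end{enumerate}

\begin{thm}\label{thm:fourier}
Assume \ref{A2}.
Then $J_n^*=\min J_n$, and Theorem~\ref{thm:universal} holds with $J_\ell^*$ in place of $J_\ell^B$.
In particular, every critical point of $J_n$ is a global minimizer.
If $(\omega_j)_{j\geq1}$ is dense in $\RR^k$, as an i.i.d.\ Gaussian sequence almost surely is, then $J_n^*\to J_n^B$ as $P\to\infty$.
\end{thm}

The conclusion fails for general features, even though each layer faces a convex denoising problem.

\begin{prop}\label{prop:spurious}
Consider (CS) with $k=1$, $n=2$ and $X$ uniform on $\{-1,1\}$.
There exist $\sigma$, $\delta$ and a bounded function $g$ such that, for $\psi(y)=(1,y,g(y))$, the objective $J_2$ has a local minimum that is not global.
\end{prop}

\subsection{Gradient descent in finite dimension}

Take any fixed number $N\geq1$ of training instances of dimension $d$, which may share the matrix $A$.
Let $\theta^0,\theta^1,\ldots$ be the iterates of gradient descent with step $\alpha$ on the average of their losses $\widehat J_n$.
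The gradient is that of the whole computation, including the terms $\langle\partial_0f_\ell\rangle$ and $a_\ell$.

\begin{thm}\label{thm:finite}
Assume \ref{A2}, and fix an admissible $\theta^0$ and $\epsilon>0$.
There exist $T$ and $\alpha_0>0$, independent of $d$, such that for every fixed $\alpha\in(0,\alpha_0]$ and $K=\lceil T/\alpha\rceil$, the loss on a fresh instance satisfies
\begin{align*}
\lim_{d\to\infty}\PP\big(\widehat J_n(\theta^K)\leq J_n^*+\epsilon\big)=1.
\end{align*}
\end{thm}

By Theorem~\ref{thm:fourier}, a width independent of $d$ then suffices to come within $2\epsilon$ of Bayes AMP.

\subsection{Neural denoisers}

The proof only uses the directions in which the denoiser is linear, so it tolerates other trainable weights.
Let $\chi_w(y)$ be the last hidden layer of a $\tanh$ network of any finite depth and width, with weights $w$, and consider the denoisers
\begin{align*}
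f(y)=\theta\cdot\psi(y)+a\cdot\chi_w(y).
\end{align*}

\begin{cor}\label{cor:neural}
Consider (CS) with $\psi$ satisfying \ref{A1}, and train the parameters $(\theta,a,w)$ of all layers by gradient flow on $J_n$.
The conclusions of Theorem~\ref{thm:universal} hold from every initialization.
\end{cor}

\section{Conclusion}

We have shown that an unrolled AMP network needs no supervision of its hidden layers to learn Bayes AMP.
With universal features, end-to-end gradient flow finds it at every depth, for compressed sensing and for rank-one matrix estimation.
With Fourier features of any width it finds the best network of the class.
Spurious local minima do exist, but they come from the choice of the features and not from depth alone.

\paragraph{Limitations.}
(a) Our constants are not explicit in the depth and the initialization, so long plateaus are not excluded, and Theorem~\ref{thm:finite} gives no rate in $d$.
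(b) The signal is bounded, whereas the layerwise result of \citet{KSCE24} allows sub-Gaussian priors and comes with polynomial bounds.
(c) Corollary~\ref{cor:neural} keeps a fixed universal feature map next to the trained network.
Two further questions seem natural to us:
\begin{itemize}
\item Does global convergence survive when all layers share one denoiser?
\item Does it hold when the state evolution is not scalar, as for generalized linear models? The earlier layers are then no longer confined to one curve.
\end{itemize}

\appendix
\section*{Appendix}

Appendix~\ref{app:gauss} contains two facts on denoising in Gaussian noise.
Appendix~\ref{app:proofs} proves the results of the main text.
Appendix~\ref{app:assumptions} records where each assumption is used.
The constants $C,c>0$ may change from line to line.

\section{Denoising in Gaussian noise}\label{app:gauss}

Let $q(z)=|z|^2-k$.
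For a measurable $f$ with $|f(y)|\leq C(1+|y|)$, differentiating the Gaussian density gives
\begin{align}\label{eq:dv}
2v\,\partial_vR(f,v)=\EE[(f(Y_v)-X)^2q(Z)].
\end{align}
Higher derivatives have the same form, with other polynomials in $Z$.
For the same reason $\EE[X\psi(Y_v)]$ and $\EE[\psi(Y_v)\otimes\psi(Y_v)]$ are smooth in $v$.
Hence $J_n$ is smooth on the set of admissible parameters, which is open.
Comparing Gaussian densities also gives
\begin{align}\label{eq:compare}
\|f\|_u^2\leq(v/u)^{k/2}\|f\|_v^2\qquad\text{for }u\leq v.
\end{align}

\begin{lem}\label{lem:noise}
Let $p$ be a polynomial.
For all $v\geq\underline v$, we have $\EE\big[\EE[(X-\mu)p(Z)\mid Y_v]^2\big]\leq C/v$.
In particular, $\mmse(v)\geq\nu-C/v$.
\end{lem}

\begin{proof}
Let $\varphi$ be the standard Gaussian density and $a=U/\sqrt v$, so that $|a|\leq C/\sqrt v\leq C$.
The density of $Y_v/\sqrt v$ is $D(z)=\EE\varphi(z-a)\geq\varphi(z)e^{-C(1+|z|)}$.
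Since $\EE(X-\mu)=0$, the conditional expectation given $Y_v/\sqrt v=z$ is $N(z)/D(z)$, where
\begin{align*}
N(z)=\EE\big[(X-\mu)\big((p\varphi)(z-a)-(p\varphi)(z)\big)\big].
\end{align*}
By the mean value theorem, $|N(z)|\leq v^{-1/2}\varphi(z)e^{C(1+|z|)}$.
Hence $\int N^2/D\leq C/v$.
For $p=1$, this integral is $\nu-\mmse(v)$.
\end{proof}

The next lemma extends the strict monotonicity of $\mmse$ \citep[see][]{GWSV11} to our classes, and to denoisers that are only nearly optimal.
It matters that $\kappa$ does not depend on the norm of the parameter.

\begin{lem}\label{lem:monotone}
Assume \ref{A1} or \ref{A2}, and let $I=[\underline v,V]$.
There exist $C,\kappa>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\|\eta_u-\eta_v\|_v\leq C|u-v|$ for $u,v\in I$;
\item $m$ is strictly increasing and $C$-Lipschitz on $I$;
\item if $v\in I$, $f\in\cF$ and $R(f,v)-m(v)\leq\kappa$, then $\partial_vR(f,v)\geq\kappa$.
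\end{enumerate}
Under \ref{A1}, (iii) holds for every measurable $f$ of linear growth.
\end{lem}

\begin{proof}
Under \ref{A1}, $\eta_v(y)$ is the mean of $X$ under the law of $U$ tilted by $\exp((y\cdot U-|U|^2/2)/v)$, and $U$ is bounded.
Under \ref{A2}, the coefficients of $\eta_v$ solve an invertible linear system that is smooth in $v$.
In both cases, uniformly in $v\in I$, the first two derivatives of $\eta_v$ in $y$ are bounded and
\begin{align}\label{eq:etabound}
|\eta_v(y)|+|\partial_v\eta_v(y)|\leq C(1+|y|).
\end{align}
This proves (i).

The residual $\eta_v(Y_v)-X$ is orthogonal to the closure of $\cF$, which contains $\eta_v$, $\Delta\eta_v$ and $y_0$.
By \eqref{eq:heat}, we get
\begin{align*}
D(v):=\partial_uR(\eta_v,u)|_{u=v}=\EE|\nabla\eta_v(Y_v)|^2.
\end{align*}
Orthogonality to $y_0$ and to $\eta_v$, with Gaussian integration by parts, gives
\begin{align*}
0=\EE[(\eta_v(Y_v)-X)(X+\sqrt vZ_0)]=-m(v)+v\,\EE\partial_0\eta_v(Y_v).
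\end{align*}
Therefore $C\geq D(v)\geq(m(v)/v)^2\geq(\mmse(\underline v)/V)^2>0$.

By \eqref{eq:etabound}, $\partial_u^2R(\eta_v,u)$ is bounded on $I^2$.
Since $\eta_v$ belongs to the closure of $\cF$ for $\|\cdot\|_u$,
\begin{align*}
m(u)\leq R(\eta_v,u)\leq m(v)+D(v)(u-v)+C(u-v)^2.
\end{align*}
Exchanging $u$ and $v$ shows that $m$ is Lipschitz.
The inequality also gives $m(u)<m(v)$ whenever $0<v-u\leq c$, which proves (ii).

For (iii), let $\cE=R(f,v)-m(v)=\|f-\eta_v\|_v^2$.
We use \eqref{eq:dv}, the bound $q\geq-k$ and the Cauchy--Schwarz inequality:
\begin{align*}
2v\big(\partial_vR(f,v)-D(v)\big)
=\EE[(f-\eta_v)^2q(Z)]+2\EE[(f-\eta_v)(\eta_v-X)q(Z)]
\geq-k\cE-C\sqrt{\cE}.
\end{align*}
As $D$ is bounded below on $I$, a small enough $\kappa$ works.
\end{proof}

\section{Proofs}\label{app:proofs}

In (R1), the signs of the overlaps are constant along an admissible trajectory.
Each layer thus uses a fixed feature map, either $\psi$ or $y\mapsto\psi(-y)$.
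Both satisfy the same assumptions, and under \ref{A1} or \ref{A2} they have the same $m$ and $\eta_v$.
We leave these signs implicit.

For a gradient flow of a function $F$, ascending or descending, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:length}
\|\theta(t)-\theta(s)\|^2\leq|t-s|\,|F(\theta(t))-F(\theta(s))|.
\end{align}
If $F$ stays bounded on a bounded time interval, the trajectory therefore has a limit at the end of the interval.
It can be continued if $F$ is smooth near that limit.

\subsection{The signal is not erased}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:escape}}]
Since $L(f,v)\geq\mmse(v)$, Lemma~\ref{lem:noise} shows that
\begin{align}\label{eq:vbound}
J_\ell<\nu\quad\Longrightarrow\quad v_\ell\leq C/(\nu-J_\ell).
\end{align}

\textit{The case (R1).}
We have $J_n(\theta(t))\leq J_n(\theta(0))<1=\nu$, so $v_n$ is bounded.
By the form of $\Gamma$, $J_{n-1}$ is then bounded away from $1$.
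Repeating the argument, all $v_\ell$ are bounded and all $\rho_\ell^2$ are bounded away from $0$, as long as the flow exists.
The objective is invariant under positive scaling of $\theta_\ell$, so $\|\theta_\ell\|$ is constant in time.
The limit of the trajectory at a finite time thus has non-zero denoisers.
By continuity, layer after layer, it has non-zero overlaps.
It is admissible, and the flow is global.

\textit{The case (CS).}
The flow is global by \eqref{eq:length}.
As $J_n$ is non-increasing, by \eqref{eq:vbound} it suffices to show that $J_n<\nu$ at some time.
Suppose instead that $J_n\geq\nu$ for all $t$.
Write $v=v_n$, $f=f_{\theta_n}$, $e=\|f-\mu\|_v^2$ and
\begin{align*}
G=\nabla_\theta R(\theta_n,v)=2\EE[(f-X)\psi(Y_v)].
\end{align*}
We have $\dot\theta_n=-G$ and $\int_0^\infty\|G\|^2\dd t\leq J_n(\theta(0))$.
By \eqref{eq:standing}, there are $g,h\in H$ with $f_g=\mu$ and $f_h(y)=y_0-\mu$.

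Testing $G$ against $\theta_n-g$ gives
\begin{align}\label{eq:radial}
-\frac12\frac{\dd}{\dd t}\|\theta_n-g\|^2=2\EE[(f-X)(f-\mu)]=J_n+e-\nu\geq e.
\end{align}
Hence $\int_0^\infty e\,\dd t<\infty$.
Testing against $h$ gives $G\cdot h=2\EE[(f-\mu)f_h]-2\nu$, so that
\begin{align*}
\nu\leq\sqrt{e(\nu+v)}+\|G\|\|h\|/2.
\end{align*}
Since $v\geq\underline v$, this implies $1/v\leq C(e+\|G\|^2)$, and so
\begin{align}\label{eq:integrable}
\int_0^\infty\frac{\dd t}{v(t)}<\infty.
\end{align}
For $n=1$, $v$ is constant and this is already absurd.
For $n\geq2$, we obtain a contradiction by proving that $v$ is bounded.

Expand $f-X=(f-\mu)-(X-\mu)$ in \eqref{eq:dv}.
We have $\EE[(X-\mu)^2q(Z)]=0$ by independence, and Lemma~\ref{lem:noise} bounds the cross term.
Thus
\begin{align*}
2v\,\partial_vR(\theta_n,v)\geq-ke-C\sqrt{e/v}\geq-C(e+1/v).
\end{align*}
It follows that $S(t):=-\int_0^tv\,\partial_vR(\theta_n,v)\,\dd s$ is bounded above by some finite $\overline S$.

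Let $\vartheta=(\theta_1,\ldots,\theta_{n-1})$ and $F(\vartheta)=\log v_n(\vartheta)$.
The equation for $\vartheta$ reads $\dot\vartheta=\dot S\,\nabla F(\vartheta)$.
Let $\Phi$ solve $\Phi'(s)=\nabla F(\Phi(s))$ with $\Phi(0)=\vartheta(0)$.
By \eqref{eq:standing}, $\underline v\leq v_{\ell+1}\leq C(1+\|\theta_\ell\|^2)(1+v_\ell)$, so $|F(\vartheta)|\leq C\log(2+\|\vartheta\|)$.
Then \eqref{eq:length} gives
\begin{align*}
\|\Phi(s)-\Phi(0)\|^2\leq C|s|\log(2+\|\Phi(s)\|).
\end{align*}
So $\Phi$ is bounded on bounded intervals, and it is defined on all of $\RR$.
By uniqueness of solutions, $\vartheta(t)=\Phi(S(t))$.
Since $F\circ\Phi$ is non-decreasing, $\log v(t)\leq F(\Phi(\overline S))$ for all $t$.
This contradicts \eqref{eq:integrable}.
\end{proof}

\subsection{Global optimality}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:universal} and~\ref{thm:fourier}}]
By Lemma~\ref{lem:monotone}(ii) and induction on $\ell$, every admissible network has $v_\ell\geq v_\ell^*$ and $J_\ell\geq J_\ell^*$.
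Under \ref{A2}, equality holds for $f_\ell=\eta_{v_\ell^*}$.
We prove by induction on $n$ that $J_\ell(\theta(t))\to J_\ell^*$ for all $\ell\leq n$, from every admissible initialization.

Write $J(t)=J_n(\theta(t))$, $v(t)=v_n(t)$ and $\cE(t)=J(t)-m(v(t))\geq0$.
Let $J_\infty$ be the limit of the non-increasing function $J$.
By Theorem~\ref{thm:escape}, $v(t)$ stays in an interval $I=[\underline v,V]$.
Let $\kappa$ be given by Lemma~\ref{lem:monotone} for this interval.

\textit{Step 1: the last layer is nearly optimal at some times.}
We claim that for every $g\in H$,
\begin{align}\label{eq:convex}
J(t)-R(g,v(t))\leq C_g\,\|\nabla J_n(\theta(t))\|\,(1+\|\theta(t)\|).
\end{align}
In (CS), this is the convexity of $R(\cdot,v)$.
In (R1), let $c$ be the optimal scalar for $(\theta_n,v)$ and $G=(\nabla_\theta R)(c\theta_n,v)$.
The optimality of $c$ gives
\begin{align}\label{eq:envelope}
G\cdot\theta_n=0,\qquad\nabla_\theta L(\theta_n,v)=cG,\qquad\partial_vL(\theta_n,v)=(\partial_vR)(c\theta_n,v).
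\end{align}
By convexity, $J-R(g,v)\leq G\cdot(c\theta_n-g)\leq\|\nabla_\theta L\|\|g\|/|c|$.
Moreover $c^2\|f_{\theta_n}\|_v^2=1-J\geq1-J(0)>0$ and $\|f_{\theta_n}\|_v\leq C\|\theta_n\|$.
Thus $1/|c|\leq C\|\theta_n\|$, and \eqref{eq:convex} follows.

Since $\int_0^\infty\|\nabla J_n\|^2\dd t<\infty$, there are times $t_j\to\infty$ at which $t_j\|\nabla J_n\|^2\to0$.
By \eqref{eq:length}, $\|\theta(t)\|\leq C(1+\sqrt t)$.
The right-hand side of \eqref{eq:convex} therefore vanishes along $(t_j)$.
Passing to a subsequence, $v(t_j)\to v_\infty\in I$.
We obtain $J_\infty\leq R(g,v_\infty)$ for every $g$, that is, $J_\infty\leq m(v_\infty)$.
As $m$ is continuous, $\cE(t_j)\to0$.

\textit{Step 2: it remains nearly optimal.}
Suppose that $\cE\leq\kappa$ on $[t_j,t]$.
On this interval $\partial_vL(\theta_n,v)\geq\kappa$, by Lemma~\ref{lem:monotone}(iii) and, in (R1), by \eqref{eq:envelope}.
Hence
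\begin{align*}
\dot v=-\partial_vL\,\|\nabla v_n\|^2\leq0,\qquad
\dot J=-\|\nabla_\theta L\|^2+\partial_vL\,\dot v\leq\kappa\dot v.
\end{align*}
Integrating gives $0\leq v(t_j)-v(t)\leq(J(t_j)-J_\infty)/\kappa$.
Since $m$ is Lipschitz and $J$ is non-increasing,
\begin{align}\label{eq:trap}
\cE(t)\leq\cE(t_j)+C(J(t_j)-J_\infty)/\kappa.
\end{align}
For large $j$, the right-hand side is less than $\kappa/2$.
By continuity, $\cE$ then never reaches $\kappa$ after $t_j$, and \eqref{eq:trap} holds for all $t\geq t_j$.
Letting $j\to\infty$, we get $\cE(t)\to0$.

\textit{Step 3: removal of the last layer.}
If $n=1$, then $v=v_1^*$ and we are done.
Otherwise, by Step 2 and \eqref{eq:chain}, $\gamma_{n-1}$ is bounded below by a positive constant after some time $t_0$.
Let $\Psi$ be the end-to-end flow of depth $n-1$ started from the first $n-1$ layers at time $t_0$.
By \eqref{eq:chain} and uniqueness,
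\begin{align*}
(\theta_1,\ldots,\theta_{n-1})(t)=\Psi\Big(\int_{t_0}^t\gamma_{n-1}\,\dd s\Big),
\end{align*}
and the integral tends to infinity.
The induction hypothesis gives $J_\ell\to J_\ell^*$ for $\ell<n$.
Thus $v_n\to v_n^*$, and $J_n=m(v_n)+\cE\to J_n^*$.

\textit{Convergence of the denoisers.}
With the optimal scalar included in (R1), we have $\|f_{\theta_\ell}-\eta_{v_\ell}\|_{v_\ell}^2=J_\ell-m(v_\ell)\to0$.
Since $v_\ell\geq v_\ell^*$ and $v_\ell\to v_\ell^*$, the claim follows from \eqref{eq:compare} and Lemma~\ref{lem:monotone}(i).

\textit{The last two claims of Theorem~\ref{thm:fourier}.}
A critical point is a constant trajectory, so it is optimal.
Suppose now that $(\omega_j)$ is dense.
If $f$ is orthogonal to all the features for $\|\cdot\|_v$, the continuous map $\omega\mapsto\EE[f(Y_v)e^{i\omega\cdot Y_v}]$ vanishes on a dense set, and so $f=0$ a.e.
Therefore $m$ decreases pointwise to $\mmse$ as $P\to\infty$.
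By Dini's theorem the convergence is locally uniform, and $J_\ell^*\to J_\ell^B$ follows by induction on $\ell$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:neural}}]
The objective is still smooth.
Since $\chi_w$ is bounded, $v_n$ still grows at most polynomially in the parameters.
In \eqref{eq:radial}, replace $\theta_n-g$ by $(\theta_n-g,a_n)$.
The identity is unchanged because $f$ is linear in $(\theta_n,a_n)$.
For the same reason, $R$ is convex in $(\theta_n,a_n)$, and comparison with $(g,0)$ gives \eqref{eq:convex}.
Lemma~\ref{lem:monotone}(iii) applies to all denoisers of linear growth.
The two preceding proofs use no other property of the parametrization.
\end{proof}

\subsection{Rate of convergence}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rate}}]
Let $e_\ell=J_\ell-J_\ell^*\geq0$ and $\cE_\ell=J_\ell-m(v_\ell)\geq0$.
Note that $v_\ell-v_\ell^*=e_{\ell-1}/\delta$ and $v_\ell^*\leq v_1$.
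By Theorem~\ref{thm:universal} and Lemma~\ref{lem:monotone}(iii), there is a time $t_0$ after which $e_\ell\leq1$, $v_\ell\leq2v_1$ and $\gamma_{\ell-1}\geq c\gamma_\ell>0$ for all $\ell$.
By \eqref{eq:chain}, each $e_\ell$ is then non-increasing.
Define the clocks $s_\ell(t)=\int_{t_0}^t\gamma_\ell$, which satisfy $s_{\ell-1}\geq cs_\ell$.
We show by induction on $\ell$ that
\begin{align}\label{eq:rate}
e_\ell\leq C(\epsilon+B^2/s_\ell),
\end{align}
starting from $e_0=0$.

Use $s=s_\ell$ as the time variable, so that $\dd\theta_\ell/\dd s=-\nabla_\theta R(\theta_\ell,v_\ell)$.
By \eqref{eq:compare} and Lemma~\ref{lem:monotone}(i),
\begin{align*}
R(g_\ell,v_\ell)-m(v_\ell)=\|f_{g_\ell}-\eta_{v_\ell}\|_{v_\ell}^2\leq C(\epsilon+e_{\ell-1}^2).
\end{align*}
Convexity then gives
\begin{align*}
\frac12\frac{\dd}{\dd s}\|\theta_\ell-g_\ell\|^2\leq-\cE_\ell+C(\epsilon+e_{\ell-1}^2).
\end{align*}
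By the induction hypothesis, $e_{\ell-1}\leq C\epsilon+\min(1,CB^2/s)$, so $\int_0^Se_{\ell-1}^2\dd s\leq C(\epsilon S+B^2)$.
As $\|\theta_\ell(t_0)-g_\ell\|\leq CB$, we get $\int_0^S\cE_\ell\,\dd s\leq C(\epsilon S+B^2)$.
Some $s\in[S/2,S]$ thus has $\cE_\ell(s)\leq C(\epsilon+B^2/S)$.
Since $m$ is Lipschitz,
\begin{align*}
e_\ell(S)\leq e_\ell(s)\leq\cE_\ell(s)+Ce_{\ell-1}(s)\leq C(\epsilon+B^2/S).
\end{align*}
This proves \eqref{eq:rate}.
As $s_n=t-t_0$, the claim follows for $t>2t_0$, and for smaller $t$ by enlarging $C$.

For the ReLU features, Taylor's formula shows that $\cF$ contains every compactly supported $C^2$ function, so \ref{A1} holds.
For $\eta=\eta_{v_\ell^*}$ and $b\geq1$, take
\begin{align*}
f_{g_\ell}(y)=\eta(-b)+\eta'(-b)(y+b)+\int_{-b}^b\eta''(u)(y-u)_+\,\dd u.
\end{align*}
This function agrees with $\eta$ on $[-b,b]$ and has a bounded derivative.
We may thus take $B^2=Cb^5$ and $\epsilon=Ce^{-cb^2}$.
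It remains to choose $b=C\sqrt{\log t}$.
\end{proof}

\subsection{A spurious local minimum}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:spurious}}]
We first make $m$ non-monotone.
The density of $Y_v$ at $1$ is $p(v)=(1+e^{-2/v})/(2\sqrt{2\pi v})$.
For small $u,w>0$, let
\begin{align*}
g(y)=\mathrm{sign}(y)+\frac{u}{\sqrt{w\,p(u)}}\,\mathbf 1_{[1,1+w]}(y).
\end{align*}
As $w\to0$, the second term tends to $0$ in $L^1$, while its mean square at $Y_v$ tends to $u^2p(v)/p(u)$.
The Gram matrix of the features has a positive definite limit, so $m(v)$ tends to
\begin{align*}
\overline m(v)=\min_{c\in\RR^3}\Big\{\EE\big(c_0+c_1Y_v+c_2\,\mathrm{sign}(Y_v)-X\big)^2+c_2^2u^2p(v)/p(u)\Big\}.
\end{align*}
Now let $u\to0$.
The choice $c=(0,0,1)$ gives $\overline m(4u)\leq(\frac12+o(1))u^2$.
For a lower bound on $\overline m(u)$, restrict the expectation to the event $\{\sqrt u|Z|<1\}$, on which $\mathrm{sign}(Y_u)=X$.
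The cross terms vanish, and the Cauchy--Schwarz inequality gives
\begin{align*}
\overline m(u)\geq(1-o(1))\min_c\big\{(1-c_1-c_2)^2+c_1^2u+c_2^2u^2\big\}\geq\frac{1-o(1)}{1+u^{-1}+u^{-2}}=(1-o(1))u^2.
\end{align*}
We can thus fix $u$ and then $w$ such that $m(4u)<m(u)\leq1$.
The function $m$ is continuous and positive, and it tends to $1$ at infinity by Lemma~\ref{lem:noise}.
It attains its minimum over $[u,\infty)$ at some $\overline v>u$.

Choose $\sigma$ and $\delta$ such that $v_1=\sigma^2+1/\delta<\min(u,m(\overline v))$.
Take for $f_1$ a constant such that $v_2=\overline v$, and take $f_2=\eta_{\overline v}$.
Near this point $v_2>u$, so $J_2\geq m(v_2)\geq m(\overline v)$, with equality at the point.
It is a local minimum.
It is not global, since $f_1=0$ and $f_2(y)=y$ give $J_2=v_1<m(\overline v)$.
\end{proof}

\subsection{Finite dimension}\label{app:finite}

For (CS), Proposition~\ref{prop:se} is Theorem 1 and Corollary 2 of \citet{BMN20}, in the form given in their Section 7, applied conditionally on the signal and the noise.
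Their hypotheses are that the denoisers are uniformly Lipschitz and that their normalized Gaussian correlations converge.
Here these correlations are averages of functions of the windows of $\bx$, and they converge by the ergodic theorem.
For (R1), one uses the usual reduction of the spiked model to the unspiked one \citep{FVRS22}.
Let $\beta_\ell\neq0$ be the value of $\lambda\,\bx\cdot\hx^{\ell-1}/d$ predicted by state evolution.
Apply Theorem 3 of \citet{BMN20} to $W$, with the maps $\mathbf h\mapsto f_\ell((\beta_\ell\bx+\mathbf h)/|\beta_\ell|)$, and call $\mathbf h^\ell$ the iterates.
Since $\|W\|$ is bounded in probability and $f_\ell,\partial_0f_\ell$ are Lipschitz, induction on $\ell$ gives $|\bu^\ell-\beta_\ell\bx-\mathbf h^\ell|_d\to0$ and $a_\ell\to|\beta_\ell|$.

State evolution describes the loss at a fixed parameter.
We need its gradient, at parameters that depend on the data.

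\begin{lem}\label{lem:gradient}
Assume \ref{A2}.
Let $\theta^\circ$ be admissible, and let $\theta^{(d)}$ be random with $\theta^{(d)}\to\theta^\circ$ in probability.
Then $\widehat J_n(\theta^{(d)})\to J_n(\theta^\circ)$ and $\nabla\widehat J_n(\theta^{(d)})\to\nabla J_n(\theta^\circ)$ in probability.
\end{lem}

\begin{proof}
Let $u(\theta)$ be a random scalar or vector indexed by $d$.
We measure vectors with $|\cdot|_d$, and write $|\nabla u|$ for the sum of the norms of the partial derivatives in $\theta$.
Call $u$ \textit{regular} if $|u(\theta^\circ)|+|\nabla u(\theta^\circ)|$ is bounded in probability and, for every $\epsilon>0$,
\begin{align*}
\lim_{h\to0}\limsup_{d\to\infty}\PP\Big(\sup_{\|\theta-\theta^\circ\|\leq h}|\nabla u(\theta)-\nabla u(\theta^\circ)|>\epsilon\Big)=0.
\end{align*}
The supremum is infinite if $u$ is not $C^1$ on the ball.
By the product and chain rules, regularity is preserved by sums, products with regular scalars, normalized inner products, and multiplication by $A$, $A^T$ or $M$, whose operator norms are bounded in probability.
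It is also preserved by a $C^1$ function of scalars, if these converge at $\theta^\circ$ to an interior point of its domain.
By Proposition~\ref{prop:se} and admissibility, this covers the roots and quotients in (R1).

The only other operation in the network is $\br\mapsto\phi(\br)$, where $\br=\br^\ell$ and $\phi$ is a coordinate of $\psi$ or of $\partial_0\psi$.
Such a $\phi$ has bounded first and second derivatives.
Suppose that $\br$ is regular, and let $\partial$ be the derivative in a coordinate direction $e$ of $\theta$.
Clearly $|\phi(\br)|_d\leq C(1+|\br|_d)$ and $|\partial\phi(\br)|_d\leq C|\partial\br|_d$.
For any vector $\mathbf q$, the chain rule gives
\begin{align}\label{eq:modulus}
|\partial\phi(\br)(\theta)-\partial\phi(\br)(\theta^\circ)|_d
\leq C|\partial\br(\theta)-\partial\br(\theta^\circ)|_d+C|\partial\br(\theta^\circ)-\mathbf q|_d+C\|\mathbf q\|_\infty|\br(\theta)-\br(\theta^\circ)|_d.
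\end{align}
Fix $\epsilon>0$.
By regularity, there is a small $h_1>0$, with $\theta^\circ+h_1e$ admissible, such that for large $d$
\begin{align*}
\Big|\partial\br(\theta^\circ)-\frac{\br(\theta^\circ+h_1e)-\br(\theta^\circ)}{h_1}\Big|_d\leq\epsilon
\end{align*}
with probability at least $1-\epsilon$.
Apply Proposition~\ref{prop:se} at these two fixed parameters, with the test function $(|y_0|-b)_+^2$.
For $b$ large enough and with probability tending to one, each of the two vectors is within $\epsilon h_1$ of its entrywise truncation at level $b$.
Let $\mathbf q$ be the difference quotient of the truncated vectors.
Then $|\partial\br(\theta^\circ)-\mathbf q|_d\leq3\epsilon$ and $\|\mathbf q\|_\infty\leq2b/h_1$.
The middle term of \eqref{eq:modulus} is at most $C\epsilon$, and the other two vanish as $h\to0$ because $\br$ is regular.
Since $\epsilon$ is arbitrary, $\phi(\br)$ is regular.

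By induction along the computation, $\widehat J_n$ is regular.
Its partial derivatives at $\theta^\circ$ are thus approximated by difference quotients with a small fixed step.
These converge to the difference quotients of $J_n$ by Proposition~\ref{prop:se}.
Hence $\nabla\widehat J_n(\theta^\circ)\to\nabla J_n(\theta^\circ)$ in probability.
Regularity finally allows us to replace $\theta^\circ$ by $\theta^{(d)}$, both in the loss and in its gradient.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}}]
By Theorem~\ref{thm:fourier}, the flow from $\theta^0$ satisfies $J_n(\theta(T))\leq J_n^*+\epsilon/3$ for some $T$.
Its path on $[0,T+1]$ is compact, and $\nabla J_n$ is Lipschitz in an admissible neighborhood of it.
By the convergence of Euler's scheme, for small $\alpha$ the iterates $\overline\theta^0,\ldots,\overline\theta^K$ of gradient descent on $J_n$ are admissible, and $J_n(\overline\theta^K)\leq J_n^*+2\epsilon/3$.
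Applying Lemma~\ref{lem:gradient} to each training instance shows, by induction on $j\leq K$, that $\theta^j\to\overline\theta^j$ in probability.
A last application, to the fresh instance, concludes the proof.
\end{proof}

\section{Assumptions}\label{app:assumptions}

\begin{itemize}
\item The signal is bounded: this gives Lemma~\ref{lem:noise} and the bounds \eqref{eq:etabound}.
\item The signal is stationary and ergodic, and the matrices are Gaussian: these are only needed in Appendix~\ref{app:finite}.
\item The noise floor $\underline v$ is positive: this keeps the objective smooth and $m$ away from $0$.
\item The denoisers have a bias and a skip connection: these are the two test directions in Theorem~\ref{thm:escape}. The skip connection also gives the lower bound on $D$ in Lemma~\ref{lem:monotone}.
\item The layers share no parameters: this gives \eqref{eq:chain}.
\item In (R1) the prior is centered: every admissible network then has $J_n<\nu$.
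\end{itemize}

\end{document}
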